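# ON THE LIMIT POINTS OF THE LROAT ALGORITHM: A SHORT PROOF OF STATIONARITY UNDER A RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LROAT algorithm of Chen and Saad computes a low rank orthogonal approximation of a tensor by alternating polar decompositions. Their convergence theorem asserts that its limit points are stationary, provided that certain matrices formed by the algorithm do not become rank-deficient. We give a short, self-contained proof, with the proviso understood to include the limit, as it must be in the original argument. The proof follows the approximating tensor, in which the first order condition is linear, and rests on one identity for the increase of the objective. It uses neither uniqueness nor continuity of the polar factor, and it allows weights of the approximation to vanish. A $3\times3\times3$ example shows that the theorem is false if full rank is required only of each individual iterate.

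**Key words.** multilinear algebra, low rank orthogonal approximation, polar decomposition, convergence analysis

**AMS subject classifications.** 15A69, 65K05

## 1. Introduction.

Approximation by a sum of completely orthogonal rank-1 terms is one of the ways in which the truncated matrix SVD extends to tensors. Chen and Saad [1] characterized the tensors that are exactly such sums, showed by compactness that a best approximation exists, and proposed the algorithm LROAT to compute one. At each step, LROAT replaces one side-matrix $U^{(n)}$ by an orthogonal polar factor of a product $V^{(n)}\Sigma$, where $V^{(n)}$ consists of contractions of the tensor and $\Sigma$ holds the current weights. The principal analytic result of that paper, and the subject of this one, is [1, Theorem 5.7]: the limit of any convergent subsequence of the iterates is stationary, provided that the matrices $V^{(n)}$ do not become rank-deficient.

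The original proof regards a sweep over the modes as a continuous map and shows that a limit point is a fixed point. It combines a trace maximization lemma, the equality case of the Cauchy–Schwarz inequality, a lemma on fixed point iterations, the uniqueness of the polar factor, and a perturbation bound for this factor.

Later work has mostly aimed at stronger conclusions or wider classes of problems. Yang [10] obtained convergence of the whole sequence under a full rank condition at one limit point. Both he and Hu and Ye [4] removed the rank condition by modifying the algorithm. Li and Zhang [5] analyzed a family of methods containing LROAT by means of the Łojasiewicz inequality. The closest work to ours, and the most direct treatment that we know of, is that of Li, Wang, and Yang [6, Theorem 4.1(a)–(c)]. They extract a second limit point from the succeeding sweeps and obtain the first order equations at points intermediate between the two. These points are then identified, assuming that $V^{(n)}\Sigma$ has full column rank at the limit in all modes but the last.

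The arguments in [1] and [6] both show that the side-matrices stop moving in the limit. This is more than stationarity requires, and it depends on $\Sigma$ being nonsingular. We show only that the approximating tensor stops moving. The contributions are as follows:

1. The theorem of Chen and Saad is proved from two elementary computations (Theorem 3.2). The hypothesis is that the $V^{(n)}$'s stay bounded away from rank deficiency along the subsequence considered. Nothing is assumed about $\Sigma$ or about the choice of polar factors.

2. A few more lines give the same conclusion under a rank condition at the limit point alone, imposed only on the columns with nonzero weight (Proposition 3.3).

3. The proviso in [1] could also be read as asking only that each computed $V^{(n)}$ have full rank. We show that under this reading the statement is false (Proposition A.1). The same example shows that LROAT does not converge from every initial guess, a question left open in [1, Section 5.5].

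The individual ingredients have precedents. The trace identity behind Lemma 3.1 appears, in singular vector coordinates, in the proof of [10, Lemma 4.2]; see also [4]. Writing stationarity under orthogonality constraints as the symmetry of a matrix is standard [8], and the linear equations in Lemma 2.1 define the *critical space* studied in [2]. For rank-1 approximation, Espig and Khachatryan [3] also work with the represented tensors instead of their factors. The simplification comes from using these ideas together.

## 2. The low rank orthogonal approximation.

This section fixes the notation, which is essentially that of [1], and rewrites the first order condition. A matrix $U$, not necessarily square, is called *orthogonal* if $U^TU=I$. The mode-$n$ unfolding of a tensor $\mathcal X$ is denoted by $X_{(n)}$.

**2.1. The problem.** Let $\mathcal A\in\mathbb R^{d_1\times\cdots\times d_N}$ and $r\le\min_n d_n$. Let $\Omega$ be the compact set of tuples $\mathbf U=(U^{(1)},\dots,U^{(N)})$ of orthogonal matrices $U^{(n)}=[u_1^{(n)},\dots,u_r^{(n)}]\in\mathbb R^{d_n\times r}$. For $\mathbf U\in\Omega$, define

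$$
\mathcal T_i:=u_i^{(1)}\otimes\cdots\otimes u_i^{(N)},\qquad
\sigma_i:=\langle\mathcal A,\mathcal T_i\rangle_F,\qquad
\mathcal T:=\sum_{i=1}^r\sigma_i\mathcal T_i,
$$

and $\Sigma:=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. We call the $\sigma_i$'s the *weights* and $\mathcal T$ the *approximant*. Since the $\mathcal T_i$'s are orthonormal, $\mathcal T$ is the orthogonal projection of $\mathcal A$ onto their span. A best approximation is therefore obtained by maximizing

$$
E'(\mathbf U):=\sum_{i=1}^r\sigma_i^2=\|\mathcal A\|_F^2-\|\mathcal A-\mathcal T\|_F^2 .
$$

This continuous function is bounded on $\Omega$ and attains its maximum there.

**2.2. First order condition.** Let $v_i^{(n)}\in\mathbb R^{d_n}$ be the contraction of $\mathcal A$ with the vectors $u_i^{(m)}$ in all modes $m\ne n$, and let $V^{(n)}:=[v_1^{(n)},\dots,v_r^{(n)}]$. Then $V^{(n)}$ does not depend on $U^{(n)}$, and $\sigma_i=\langle u_i^{(n)},v_i^{(n)}\rangle$. Hence the gradient of $E'$ with respect to $U^{(n)}$ is $2V^{(n)}\Sigma$. The point $\mathbf U$ is *stationary* if it satisfies the Lagrange equations

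$$
V^{(n)}\Sigma=U^{(n)}M^{(n)},\qquad M^{(n)}\text{ symmetric},\qquad n=1,\dots,N. \tag{2.1}
$$

These equations can be expressed through the approximant alone. For a tensor $\mathcal X$ of the same size as $\mathcal A$, put

$$
S_n(\mathcal X):=A_{(n)}X_{(n)}^T .
$$

The map $S_n$ is linear and does not depend on $\mathbf U$.

LEMMA 2.1. *For every $\mathbf U\in\Omega$ and every $n$,*

$$
S_n(\mathcal T)=V^{(n)}\Sigma\,{U^{(n)}}^T. \tag{2.2}
$$

*The point $\mathbf U$ is stationary if and only if these $N$ matrices are symmetric.*

*Proof.* We omit the superscript $(n)$. The unfolding of $\mathcal T_i$ is $u_iw_i^T$, where $w_i$ is the vectorized outer product of its other factors, and $A_{(n)}w_i=v_i$. Thus $S_n(\mathcal T_i)=v_iu_i^T$, which gives (2.2).

If $S=V\Sigma U^T$ is symmetric, then $V\Sigma=SU=S^TU=U(\Sigma V^TU)$, and $\Sigma V^TU=U^TS^TU$ is symmetric. Conversely, (2.1) gives $S=UMU^T$. □

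**2.3. Algorithm: LROAT.** A *polar decomposition* of a matrix is a factorization $QH$ with $Q$ orthogonal and $H$ symmetric positive semi-definite. When there are several, the algorithm may use any of them.

**Algorithm 1** (LROAT [1]). Start from any $\mathbf U\in\Omega$. For $p=1,2,\dots$ and, within each $p$, for $n=1,\dots,N$:

1. Form $V^{(n)}$ and $\Sigma$ from the current side-matrices.
2. Compute a polar decomposition $V^{(n)}\Sigma=QH$.
3. Replace $U^{(n)}$ by $Q$.

We refer to steps 1–3 as *update $(p,n)$*, and to the $N$ updates with the same $p$ as *sweep $p$*. The tuple at the start of sweep $p$ is $\mathbf U_p$.

## 3. Convergence analysis.

We first compute how much one update gains, and then let the gains tend to zero. In a given update $(p,n)$, we write $U$ and $V$ for $U^{(n)}$ and $V^{(n)}$. Plain symbols denote values before the update, hats denote values after it, and

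$$
D:=Q-U .
$$

LEMMA 3.1. *In every update,*

$$
\widehat E'-E'=\|\widehat\Sigma-\Sigma\|_F^2+\|DH^{1/2}\|_F^2. \tag{3.1}
$$

*Proof.* The update leaves $V$ unchanged, so $\hat\sigma_i-\sigma_i=\langle\hat u_i-u_i,v_i\rangle$. Since $Q$ and $U$ are orthogonal, $D^TQ+Q^TD=D^TD$. Using the symmetry of $H$, we get

$$
2\sum_i\sigma_i(\hat\sigma_i-\sigma_i)=2\operatorname{tr}(D^TV\Sigma)=2\operatorname{tr}(D^TQH)=\operatorname{tr}(D^TDH)=\|DH^{1/2}\|_F^2 .
$$

Add $\sum_i(\hat\sigma_i-\sigma_i)^2$ to both ends. □

In particular, $E'$ increases monotonically to a limit from any initial guess, which is [1, Theorem 5.4]. We can now prove the main result.

THEOREM 3.2. *Let a subsequence $\{\mathbf U_p\}_{p\in P}$ generated by Algorithm 1 converge to $\mathbf U_*$. Suppose that, for some $\gamma>0$, the smallest singular value of $V^{(n)}$ is at least $\gamma$ in every update $(p,n)$ with $p\in P$ and $n<N$. Then $\mathbf U_*$ is a stationary point of $E'$.*

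*Proof.* Since the objective values converge, both terms on the right of (3.1) tend to zero. The matrices $H$ are bounded, because $\|H\|_F=\|V\Sigma\|_F$. Hence, as $p\to\infty$,

$$
\widehat\Sigma-\Sigma\to0\qquad\text{and}\qquad V\Sigma D^T=QH^{1/2}(DH^{1/2})^T\to0. \tag{3.2}
$$

From now on let $p\to\infty$ in $P$. For $n<N$, the hypothesis gives $\gamma\|\Sigma D^T\|_F\le\|V\Sigma D^T\|_F$, so

$$
\Sigma D^T\to0. \tag{3.3}
$$

The rows of $\Sigma D^T$ are the vectors $\sigma_i(\hat u_i-u_i)^T$, and $\|\widehat{\mathcal T}_i-\mathcal T_i\|_F=\|\hat u_i-u_i\|$. Therefore, in these updates,

$$
\|\widehat{\mathcal T}-\mathcal T\|_F\le\sum_i\Big(|\hat\sigma_i-\sigma_i|+\|\sigma_i(\hat u_i-u_i)\|\Big)\to0 .
$$

At the start of sweep $p$ the approximant tends to $\mathcal T_*$, the approximant at $\mathbf U_*$. By the last estimate, so does the approximant $\mathcal T$ before update $(p,n)$, for every $n=1,\dots,N$. Substituting $U=Q-D$ in (2.2) gives

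$$
S_n(\mathcal T)=QHQ^T-V\Sigma D^T .
$$

The first term is symmetric, and the second tends to zero by (3.2). Thus $S_n(\mathcal T_*)$ is symmetric for every $n$, and $\mathbf U_*$ is stationary by Lemma 2.1. □

The matrices $V^{(n)}$ are bounded, so the hypothesis holds whenever neither they nor their limit points are rank-deficient. In that case the theorem applies to every convergent subsequence, and we recover [1, Theorem 5.7]. The original proof also needs full rank in the limit, since that is where it applies the continuity and uniqueness of the polar factor. The Appendix shows that this need is real.

Those two properties of the polar factor require full rank of $V^{(n)}\Sigma$, which does not follow from full rank of $V^{(n)}$. For instance, if

$$
\mathcal A=e_1\otimes e_1\otimes e_1+e_3\otimes e_2\otimes e_2+e_2\otimes e_3\otimes e_2+e_2\otimes e_2\otimes e_3
$$

and every $U^{(n)}=[e_1,e_2]$, then $V^{(n)}=[e_1,e_3]$ but $\Sigma=\operatorname{diag}(1,0)$. The second column of the polar factor can then be any unit vector orthogonal to $e_1$. Our proof needs no separate treatment of this case, because (3.3) measures the motion of each column against its weight.

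The proof also shows that $S_n(\mathcal T_*)$, a limit of matrices $QHQ^T$, is positive semi-definite. So is $M^{(n)}={U_*^{(n)}}^TS_n(\mathcal T_*)U_*^{(n)}$. Hence (2.1) is a polar decomposition at $\mathbf U_*$, and with this choice of factors $\mathbf U_*$ is a fixed point of the algorithm.

The rank condition may instead be placed at the limit point, as in [6]. The next result does so, and it allows $\Sigma$ to be singular.

PROPOSITION 3.3. *Let $\{\mathbf U_p\}_{p\in P}$ converge to $\mathbf U_*$, and let $J$ be the set of indices $i$ with $\sigma_i\ne0$ at $\mathbf U_*$. Suppose that for each $n<N$ the vectors $v_i^{(n)}$, $i\in J$, are linearly independent at $\mathbf U_*$. Then $\mathbf U_*$ is stationary.*

*Proof.* The hypothesis of Theorem 3.2 served only to deduce (3.3) from (3.2), so it suffices to repeat that step. By (3.2), the weights in all updates of sweep $p\in P$ tend to those at $\mathbf U_*$. The rows of $\Sigma D^T$ outside $J$ thus tend to zero, and it follows that $V_J\Sigma_JD_J^T\to0$, where the subscript selects the indices in $J$.

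We show by induction on $n<N$ that $D_J\to0$ in update $(p,n)$. If this holds for the earlier updates of the sweep, then $V_J$ tends to its value at $\mathbf U_*$, because $v_i$ depends only on the $i$-th columns of the side-matrices. So $V_J\Sigma_J$ has a limit of full column rank, and $D_J\to0$. This proves (3.3). □

## 4. Concluding remarks.

Under the rank condition of Theorem 3.2, the stationarity of the limit points of LROAT has a brief explanation. An update in mode $n$ that gains little can occur only when $S_n(\mathcal T)$ is nearly symmetric. The rank condition keeps $\mathcal T$ nearly constant during a sweep, so all $N$ symmetries hold for one tensor in the limit.

The only fact used about the polar decomposition is its definition. The trace maximization, fixed point, and perturbation lemmas of [1] are not needed. Neither are the second limit point of [6] and the uniqueness of the polar factor.

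We have not addressed convergence of the whole sequence or its rate, for which we refer to [4, 5, 10]. The example below uses a special tensor and a special initial guess, and it says nothing about generic data.

## Appendix. Is full rank of each iterate sufficient?

It is not. The following construction is modeled on Powell's cycling example for coordinate search [7]. Won, Zhou, and Lange [9] exhibited oscillation of a related polar iteration by choosing among the polar factors of rank-deficient matrices. Here every polar factor is unique.

PROPOSITION A.1. *Let $r=2$ and*

$$
\mathcal A=4\,e_1\otimes e_1\otimes e_1-e_2\otimes e_3\otimes e_3-e_3\otimes e_2\otimes e_3-e_3\otimes e_3\otimes e_2\in\mathbb R^{3\times3\times3}.
$$

*There is an initial guess for which $V^{(n)}$ and $V^{(n)}\Sigma$ have full column rank in every update, while $\{\mathbf U_p\}$ has exactly two limit points, neither of them stationary.*

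*Proof.* The tensor is symmetric, and its contraction with vectors $x$ and $y$ in any two modes is

$$
\big(4x_1y_1,\ -x_3y_3,\ -x_2y_3-x_3y_2\big)^T. \tag{A.1}
$$

Define angles $\theta_k\in(0,\pi/2)$, with $c_k:=\cos\theta_k$ and $s_k:=\sin\theta_k$, by

$$
\theta_1=\pi/3,\qquad\theta_2=\pi/4,\qquad\cot\theta_{k+2}=4c_kc_{k+1}.
$$

Since $\cot\theta_3=\sqrt2$, we have $\theta_1>\theta_2>\theta_3$. The relation $\cot\theta_{k+3}/\cot\theta_{k+2}=c_{k+2}/c_k$ then shows by induction that the angles decrease strictly. Thus $c_k\to c>0$ and $s_k\to s\ge0$. Define the orthogonal matrices

$$
W_k:=\frac1{\sqrt2}\begin{bmatrix}c_k&c_k\\ s_k&s_k\\ (-1)^k&-(-1)^k\end{bmatrix},
$$

and start from $(W_1,W_2,W_3)$.

We claim that the $k$-th update, counted from the start, replaces $W_k$ by $W_{k+3}$. By induction, the other two side-matrices at that time are $W_{k+1}$ and $W_{k+2}$. Put $\rho:=1/s_{k+3}$ and $\delta:=s_{k+1}-s_{k+2}>0$, so that $(4c_{k+1}c_{k+2},\,1)=\rho\,(c_{k+3},\,s_{k+3})$. By (A.1),

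$$
V=\frac12\begin{bmatrix}4c_{k+1}c_{k+2}&4c_{k+1}c_{k+2}\\ 1&1\\ (-1)^{k+1}\delta&-(-1)^{k+1}\delta\end{bmatrix}=W_{k+3}K,
\qquad
K:=\frac1{2\sqrt2}\begin{bmatrix}\rho+\delta&\rho-\delta\\ \rho-\delta&\rho+\delta\end{bmatrix}.
$$

The matrix $K$ is positive definite, with eigenvalues $\rho/\sqrt2$ and $\delta/\sqrt2$. Taking inner products with the columns of $W_k$ gives

$$
\sigma_1=\sigma_2=\frac{4c_kc_{k+1}c_{k+2}+s_k-\delta}{2\sqrt2}, \tag{A.2}
$$

which is positive because $\delta<s_{k+1}<s_k$. Hence $V\Sigma=W_{k+3}(\sigma_1K)$ has full column rank, and its unique orthogonal polar factor is $W_{k+3}$. This proves the claim.

It follows that $\mathbf U_p=(W_{3p-2},W_{3p-1},W_{3p})$. This sequence has two distinct limit points, one for each parity of $p$. At either of them $U^{(1)}=U^{(3)}$, so by (A.1) both columns of $V^{(2)}$ have first two entries $2c^2$ and $-1/2$. By (A.2), $\Sigma=\sigma I$ there, with $\sigma=(4c^3+s)/(2\sqrt2)>0$. For $z:=(s,-c,0)^T$ we obtain

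$$
z^TU^{(2)}=0,\qquad z^TV^{(2)}\Sigma=\sigma\Big(2c^2s+\frac c2\Big)\,[1,\ 1]\ne0 .
$$

Therefore (2.1) fails for $n=2$. □

In this example the smallest singular value of $V$ is $\delta/\sqrt2$. It is positive in every update but tends to zero, which is what the hypothesis of Theorem 3.2 excludes.
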